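# Whom to Believe: The Computational Price of Multi-Source Data in Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent reinforcement learning (RL) controls extrapolation error by keeping the team on joint actions that appear in the data. When the data are pooled, without labels, from $K$ teams, per-agent policy extraction mixes their conventions, and its return can be exponentially small in the number of agents $n$. We study how much of this loss an efficient algorithm can avoid in tabular, finite-horizon Dec-POMDPs.

For any fixed number $K\ge2$ of deterministic sources, we give a model-free polynomial-time algorithm. Its decentralized policy earns an $(nH|A|)^{-(K-2)}$ fraction of the dataset's return, up to logarithmic factors, with horizon $H$ and $|A|$ actions per agent. It needs no value decomposition and no assumption on the dynamics.

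Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, the exponent $K-2$ of $n$ is optimal for every even $K\ge4$, if the data may deviate from an exact mixture by an arbitrarily small amount. This holds even when the model is known and every logged episode is a success. For exact mixtures, $d$-to-1 hardness with perfect completeness gives an exponent $\Theta(K)$. Given an accurate centralized model of the behavior policy, we also obtain an exponent $O(K)$ for stochastic sources.

## 1 Introduction

Offline RL learns from a fixed dataset, so mistakes on unseen state-action pairs are never corrected. Yang et al. [1] argued that this extrapolation error accumulates with the number of agents. Their Implicit Constraint Q-learning (ICQ) evaluates only seen pairs. Its multi-agent version, ICQ-MA, then extracts one policy per agent by weighted regression. Their aim was a method that is insensitive to the number of agents and works on multi-source data.

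These two aims conflict. The proof of their policy decomposition theorem factorizes the behavior policy across agents. Their datasets pool three groups of behavior policies in equal parts, and a mixture of product policies is generally not a product policy. Each agent may then imitate a different team, and the joint action is unseen even though the critic never left the data. Later work exhibited this failure and proposed remedies [2, 3, 4]. To our knowledge, it has remained open whether *any* efficient method avoids an exponential loss, and whether the loss can be made independent of $n$.

We answer the first question positively and, under complexity assumptions, the second negatively. The table shows the worst-case return when every logged episode has return 1, the data come evenly from $K$ deterministic decentralized teams, and $K$, $H$ and $|A|$ are fixed.

| Learner | Return |
|---|---|
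| Unlimited computation (Proposition 1) | $1-\varepsilon$ |
| ICQ-MA, already for $K=2$ (Section 3.2) | at most $2^{1-n}$ |
| Our polynomial-time algorithm (Theorem 2) | at least $n^{-(K-2)-o(1)}$ |
| Any polynomial-time learner, even $K\ge4$, nearly exact mixture, assuming Unique Games hardness (Theorem 1) | at most $n^{-(K-2)+o(1)}$ |
| Any polynomial-time learner, $K\ge4d$, exact mixture, assuming $d$-to-1 hardness with perfect completeness (Theorem 1) | at most $n^{-\Omega(K/d)}$ |

So the number of sources enters the statistical cost linearly, but enters the loss of efficient learners as an *exponent of the number of agents*. Under the Unique Games Conjecture, nearly exact mixtures of three sources already rule out a guarantee independent of $n$.

The algorithm maximizes the return of the logged episodes that one decentralized policy can reproduce. It solves a semidefinite relaxation and rounds all agents with one shared, biased Gaussian vector. The lower bound builds tasks whose expert logs can be generated without knowing any expert, so the logs are of no computational help. Theorem 3 extends the algorithm to stochastic sources when a centralized behavior model is available.

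## 2 Background

**Notation.** We consider a finite Dec-POMDP with $n\ge2$ agents, horizon $H$, and an action set $A$ with $|A|\ge2$. An episode $\tau$ records the states, observations, actions and rewards, and has total return $R(\tau)\in[0,1]$. A policy $\pi$ induces a law $P^\pi$ on episodes, and $J(\pi)=\mathbb E_\pi[R]$. Let
$$D=nH|A|.$$

At step $t$, agent $i$ acts on an *information state*. This consists of $i$, $t$, and a fixed summary of the agent's own action-observation history, possibly the whole history. Let $\mathcal X$ be the set of information states. A decentralized policy assigns an action distribution to each $x\in\mathcal X$, and a deterministic one is a table $\sigma\in A^{\mathcal X}$. Training is centralized and execution is decentralized.

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. For $t\ge0$,
$$\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le\bar\Phi(t)\le\tfrac12e^{-t^2/2}.\tag{1}$$

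**Multi-source data.** The dataset consists of $N$ independent episodes $\tau_1,\dots,\tau_N$ of a behavior policy $\mu$. This is any joint policy, and it may depend on the state and on the whole past. We call $\mu$ a *$K$-mixture* if each episode is played by one of $K$ decentralized sources, drawn at random and not recorded. The mixture is *even* if the draw is uniform. We call $\mu$ *$\eta$-close* to a mixture if the two episode laws are within total variation distance $\eta$.

**Projection games.** A $d$-to-1 game is a distribution over edges $e=(v,w)$ of a bipartite graph, with maps $\phi_e:[L]\to[L']$ whose fibers have size at most $d$. For $d=1$ the maps are bijections. A labeling satisfies $e$ if $\phi_e(\mathrm{lab}(v))=\mathrm{lab}(w)$. The value of the game is the largest probability of satisfying a random edge. We use the following statements, due to Khot [5].

- $\mathsf H_d$: for every $\varepsilon>0$ there are constant label sets for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$.
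- $\mathsf H_d^{\rm perf}$: the same, with value $1$ in place of value at least $1-\varepsilon$.

$\mathsf H_2$ is a published theorem [6]. $\mathsf H_1$ is the Unique Games Conjecture. Preprints from 2026 give proofs of $\mathsf H_4^{\rm perf}$ [7], $\mathsf H_1$ [8] and $\mathsf H_2^{\rm perf}$ [9]. We have not checked those proofs, so we keep each statement as an explicit hypothesis.

## 3 Analysis of Extrapolation from Multi-Source Data

In this section we show that pooled data contain enough information to recover the full return, and that efficient learners cannot use all of it. We then show on a toy example that per-agent extraction loses far more than this barrier requires.

### 3.1 A Computational Barrier

**Proposition 1.** *Let $\mu$ be an even $K$-mixture of deterministic sources, and let $N\ge2\varepsilon^{-2}\big(K|\mathcal X|\ln|A|+\ln(1/\delta)\big)$. With probability at least $1-\delta$, the maximum-likelihood $K$-tuple of deterministic policies has average return at least $J(\mu)-\varepsilon$. Computing it requires no knowledge of the environment.*

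This estimator searches an exponentially large set. The next theorem limits every efficient substitute. For $K\ge3$ define
$$\nu_{K,1}=\begin{cases}K-2,&K\text{ even},\\[2pt] K-2-\dfrac{2(K-1)}{K^2+1},&K\text{ odd}.\end{cases}$$
For $d\ge2$ and $K\ge4d$, put $m=\lfloor K/(2d)\rfloor$ and
$$\nu_{K,d}=\frac{K(m-1)}{K-m}.$$

**Theorem 1.** *Fix $n\ge2$ and a pair $(K,d)$ as above. Let $\nu=\nu_{K,d}$ and $\Gamma=\mathbb E\big[\Phi(Z/\sqrt\nu)^{n-1}\big]$, where $Z$ is standard normal. Assume either $\mathsf H_d$ and a fixed $\eta>0$, or $\mathsf H_d^{\rm perf}$ and $\eta=0$. Consider Dec-POMDPs with $n$ agents, horizon 2 and $K$ actions, together with a behavior policy $\mu$ such that*

- *every episode of $\mu$ has return 1, and*
- *$\mu$ is $\eta$-close to an even $K$-mixture of deterministic sources.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, on every such instance and with probability at least $1/2$, a decentralized policy with return above $3K\Gamma$. This holds even if the algorithm is given the model and $\mu$. As $n\to\infty$,*
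$$3K\Gamma\le n^{-\nu+o(1)}.$$

For three sources, $\nu_{3,1}=3/5$. With only the published theorem $\mathsf H_2$, the exponent is $(K-4)/3$ for $K=8,12,\dots$.

On these instances, an episode that stays on seen pairs earns return 1. The theorem therefore also bounds the probability that an efficiently learned policy avoids unseen pairs. A better critic on the seen pairs cannot help, since the constant critic 1 already has zero in-sample Bellman error and is linearly decomposed.

The construction has one leader and $n-1$ followers. A hidden labeling of a game defines $K$ teams, which differ by a cyclic shift. Each team's leader steers the episode to questions that its own followers can answer. In the pooled log, the leader looks uniformly random and the followers are simply correct. Anyone can generate such a log.

### 3.2 Toy Example

We use the agreement game of [2, 4]. There is one step, actions are binary, and the reward is 1 exactly when all agents agree. Two equally likely sources play all zeros and all ones.

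Take any critic $\sum_iw^iQ^i(a^i)+b$ that fits both seen actions exactly, and any ICQ temperature $\alpha$. The numbers $\Delta_i=w^i(Q^i(1)-Q^i(0))/\alpha$ sum to zero. The population policy loss of ICQ-MA is minimized by $\pi^i(1)=e^{\Delta_i/2}/(2\cosh(\Delta_i/2))$. Hence
$$J(\pi)=\frac{2}{\prod_i2\cosh(\Delta_i/2)}\le2^{1-n}.$$
This loss is exponential, whereas the barrier of Theorem 1 is polynomial.

## 4 Semidefinite Approach for Offline Multi-Agent RL

In this section we give an algorithm with a polynomial loss, and then extend it to stochastic sources.

### 4.1 The Seen-Return Rounding (SRR) Approach

Write $\sigma\models\tau$ if $\sigma(x)=a$ for all $nH$ pairs $(x,a)$ logged in $\tau$. Define the *seen return*
$$J_{\rm s}(\sigma)=\mathbb E_\mu\big[R(\tau)\,\mathbf 1\{\sigma\models\tau\}\big].$$
The probability of an episode is an environment factor times the probabilities of its actions. If $\sigma\models\tau$, the action probabilities under $\sigma$ all equal 1, so $P^\sigma(\tau)\ge P^\mu(\tau)$. Therefore
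$$J(\sigma)\ge J_{\rm s}(\sigma).\tag{2}$$
Like the ICQ target, the seen return involves no unseen pair and no estimate of $\mu$.

#### 4.1.1 Relaxation and Rounding

Maximizing the empirical seen return means satisfying as much weight as possible in a family of conjunctions. We use the standard vector relaxation for such problems [10, 11]. It has a unit vector $u_0$, a vector $u_{x,a}$ for each local decision, and a vector $z_j$ for each episode:
$$
\begin{aligned}
\max\ \ &\textstyle\sum_jR(\tau_j)\,\|z_j\|^2\\
\text{s.t.}\ \ &\textstyle\sum_au_{x,a}=u_0,\quad\langle u_{x,a},u_{x,b}\rangle=0\ \ (a\ne b),&&\text{(C1)}\\
&\langle z_j,u_0\rangle=\|z_j\|^2,&&\text{(C2)}\\
&\langle z_j,u_{x,b}\rangle=0\quad\text{if }(x,a)\text{ is logged in }\tau_j\text{ and }b\ne a.&&\text{(C3)}
\end{aligned}\tag{3}
$$
Every $\sigma$ gives a feasible point, with $u_{x,a}=\mathbf 1\{\sigma(x)=a\}u_0$ and $z_j=\mathbf 1\{\sigma\models\tau_j\}u_0$.

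To round at a level $\omega\in(0,1/2)$, draw a standard Gaussian vector $g$ in the orthogonal complement of $u_0$ and set
$$\sigma(x)=\arg\max_a\,\langle g+\lambda u_0,\,u_{x,a}\rangle,\qquad\lambda=\sqrt{\frac{2(1-\omega)\ln D}{1-2\omega}}.\tag{4}$$
The term $\lambda u_0$ favors actions that are likely under the relaxed solution, and $g$ selects a convention for all agents at once. This value of $\lambda$ is what produces the sharp exponent. The vector $g$ is used only in training, so execution needs neither communication nor shared randomness. As is customary, we ignore the finite precision of semidefinite programming and Gaussian sampling.

#### 4.1.2 Theoretical Analysis

**Theorem 2.** *Let $\mu$ be any behavior policy with $J(\mu)>0$. Let $\kappa\ge2$ be a given number with $\max_\sigma J_{\rm s}(\sigma)\ge J(\mu)/\kappa$. Put*
$$\beta=\frac{D^{-(\kappa-2)}}{480\,\kappa^{5/2}(\ln D)^{3/2}},$$
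*and suppose that*
$$N\ge\frac{192\,\kappa^2(\ln D)^2}{\beta J(\mu)}\Big(|\mathcal X|\ln|A|+\ln\frac8\delta\Big).$$
*Then SRR (Algorithm 1) runs in time polynomial in $N$, $|\mathcal X|$ and $|A|$. With probability at least $1-\delta$, it outputs a deterministic decentralized policy with $J(\hat\sigma)\ge\beta J(\mu)$.*

Neither the number of states nor the number of joint actions appears. The hypothesis holds in each of the following cases, after raising $\kappa$ to 2 if necessary.

- For a $K$-mixture of deterministic sources with any weights, $\kappa=K$. Each episode agrees with some source $\sigma_k$, so $\sum_kJ_{\rm s}(\sigma_k)\ge J(\mu)$.
- For data $\eta$-close to such a mixture, with $\eta<J(\mu)$, the same sum is at least $J(\mu)-\eta$. So $\kappa=K/(1-\eta/J(\mu))$.
- Under single-policy coverage $P^{\sigma^*}\le CP^\mu$, we have $J_{\rm s}(\sigma^*)\ge J(\sigma^*)/C$. So $\kappa=CJ(\mu)/J(\sigma^*)$.

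Episodes with return zero leave $\kappa$ unchanged. The exponent grows with the amount of *successful but incompatible* behavior in the data.

**Corollary 1.** *Consider the instances of Theorem 1, with $K$ fixed and $n\to\infty$, and assume $\mathrm{NP}\ne\mathrm{RP}$.*

1. *Under $\mathsf H_1$, for even $K\ge4$ and $0<\eta\le1/\ln n$, the best return that a polynomial-time learner can guarantee is $n^{-(K-2)+o(1)}$.*
2. *Under $\mathsf H_d^{\rm perf}$ for a fixed $d\ge2$, for $K\ge4d$ and $\eta=0$, it is $n^{-\Theta(K)}$.*

This follows from Theorems 1 and 2 with $\kappa=K/(1-\eta)$ and $D=2Kn$. Under $\mathsf H_1$, the exponent $\kappa-2$ of Theorem 2 is also optimal for every rational $\kappa>2$ (Remark 1 in Appendix B.2).

### 4.2 Extending SRR to Stochastic Sources

A stochastic source rarely agrees with any one table for a whole episode, so $J_{\rm s}$ can be exponentially small. We then use a centralized autoregressive model $\hat\mu$ of the behavior policy, like those pretrained in [2, 4]. For every prefix of an episode, including the actions of earlier agents in the current step, it gives the law of the next agent's action. We replace exact agreement by a budget on the total disagreement with $\hat\mu$, and replace the argmax in (4) by an approximate median.

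**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that a stochastic decentralized policy $\pi$ satisfies $P^\pi\le CP^\mu$. Suppose that we are given $J_0>0$ and $\kappa$ with*
$$J(\pi)/C\ge J_0\ge J(\mu)/\kappa,$$
*and put $\beta_0=J_0D^{-\kappa}$. Assume that $P^{\hat\mu}$ is within total variation distance $\beta_0^{\,c}$ of $P^\mu$, and that $N\ge\beta_0^{-c}(|\mathcal X|+\ln(1/\delta))$. Then Algorithm 2 runs in time polynomial in $N$, $|\mathcal X|$ and $|A|$. With probability at least $1-\delta$, it outputs a decentralized policy with return at least $\beta_0^{\,c}$.*

In any $K$-mixture, some source has weight times return at least $J(\mu)/K$. So the theorem applies with $J_0=J(\mu)/K$ and $\kappa=K$, and gives return $J(\mu)^{O(1)}D^{-O(K)}$. The learner in Theorem 1 is given $\mu$, so under its hypotheses for exact mixtures, the order $K$ of this exponent cannot be improved.

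## 5 Related Work

**Offline multi-agent RL.** The failure of factorized learners on multimodal data is known. Matsunaga et al. [2] show it for ICQ and give a method that converges to a Nash policy of a regularized problem. Barde et al. [3] address it with a learned model. Qiao et al. [4] compute the exponential mismatch that our toy example uses. These works do not bound the fraction of the dataset's return that is recovered in a general Dec-POMDP. Polynomial sample bounds are known for equilibrium learning in fully observed games [12], and for low interaction rank with decoupled transitions [13]. Our setting has partial observation and arbitrary coupling.

**Hardness.** Planning in Dec-POMDPs is NEXP-complete [14]. That does not explain why expert data fail to help, since a single deterministic source can simply be cloned. Hiding a witness behind a random symmetry is the idea of zero-knowledge proofs, including two-prover ones [15, 16]. Hardness that comes from a restricted output format goes back to proper learning [17]. Our contribution is the quantitative law at a fixed number of sources.

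**Approximation and correlation distillation.** Relaxation (3) and Gaussian rounding for conjunctions come from [10, 11]; see also [18]. Their approximation ratios hold for every value of the optimum and are exponentially small in the clause length. Theorem 2 instead finds the polynomial rate when the optimum is a constant fraction. Conditioning on a large Gaussian projection also appears in graph coloring [19]. Raghavendra [20] shows under $\mathsf H_1$ that a generic semidefinite program is optimal for constraint satisfaction. His theorem gives neither this rate nor hardness under the promise that the data form a $K$-mixture.

The followers' task and the exponent $\rho^{-2}-1$ in our proof come from non-interactive correlation distillation [21]. Our reduction uses the long-code method of [22, 23], with the invariance principle [24] and Borell's inequality [25].

## 6 Conclusion

We have studied how well efficient decentralized learners can use pooled offline data in tabular Dec-POMDPs. For a fixed number of deterministic sources, a loss exponential in the number of agents is avoidable. Under the stated complexity hypotheses, a polynomial loss is not, and its exponent is exactly $K-2$ for nearly exact mixtures of an even number $K\ge4$ of sources.

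These are worst-case results, and we report no experiments. The exact exponent remains open for odd $K$ and for exact mixtures. We also do not know whether Theorem 3 holds without a behavior model.

## A Algorithms

**Algorithm 1 (SRR).** Input: the dataset, $\kappa$ and $\delta$.

1. Solve program (3).
2. Set $\omega=1/(\kappa+1/\ln D)$. Draw $\lceil\beta^{-1}\ln(2/\delta)\rceil$ independent policies by rule (4).
3. Output the one with the largest empirical seen return.

**Algorithm 2 (SRR for stochastic sources).** Input: the dataset, $\hat\mu$, $J_0$, $\kappa$ and $\delta$. The notation is defined in Appendix B.4.

1. Split actions into binary decisions and compute the costs (8).
2. Solve program (3) over decision points and grid values, with (C3) replaced by (9).
3. Draw $\lceil2b_0^{-1}\ln(2/\delta)\rceil$ independent policies by rule (10).
4. Output the one with the largest empirical value of $J_{3B}$.

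## B Detailed Proof

### B.1 Proof of Proposition 1

A tuple $(\sigma_1,\dots,\sigma_K)$ gives an episode the probability $\mathrm{env}(\tau)\cdot\frac1K\sum_k\mathbf 1\{\sigma_k\models\tau\}$. The environment factor is common to all tuples, so it is not needed to maximize the likelihood.

Suppose a tuple has a law $P'$ at total variation distance more than $\varepsilon$ from $P^\mu$. Then $\sum_\tau\sqrt{P'(\tau)P^\mu(\tau)}\le\sqrt{1-\varepsilon^2}$. Apply Markov's inequality to the square root of the likelihood ratio. The tuple is at least as likely as the true one with probability at most $e^{-N\varepsilon^2/2}$.

A union bound over the $|A|^{K|\mathcal X|}$ tuples shows that, with probability at least $1-\delta$, the maximizer is within distance $\varepsilon$. Its average return is then at least $J(\mu)-\varepsilon$. ∎

### B.2 Proof of Theorem 1

For a function $G$ on a product probability space, let $G=\sum_IG^{=I}$ be its orthogonal (Efron–Stein) decomposition, and let
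$$\mathrm{Inf}_r^{\le t}(G)=\sum_{I\ni r,\ |I|\le t}\|G^{=I}\|_2^2.$$
This quantity is convex in $G$. If $G$ takes values in $[0,1]$, each influence is at most 1 and their sum is at most $t$. Let $U_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$. We use two published results.

**Invariance principle [24].** Fix a finite probability space, a degree $t$ and a Lipschitz function $\Psi$. Let $F$ be a multilinear polynomial of degree at most $t$ and variance at most 1, in orthonormal bases of independent copies of the space. Let $\tilde F$ be obtained by replacing the nonconstant basis functions with independent standard Gaussians. If all influences of $F$ are at most $\zeta$, then $|\mathbb E\Psi(F)-\mathbb E\Psi(\tilde F)|\to0$ as $\zeta\to0$, uniformly in $F$ and in the number of copies. (The Lipschitz case follows from the case of bounded third derivative by smoothing $\Psi$.)

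**Borell's inequality [25].** For $f,h:\mathbb R^k\to[0,1]$ with given Gaussian means, $\mathbb E[f\,U_\rho h]$ is maximized by indicators of nested half-spaces.

**Lemma 1.** *Let $(X_r,Y_r)_{r\le L}$ be independent copies of a fixed finite pair with maximal correlation $\rho\in(0,1)$, and let $\nu=\rho^{-2}-1$. For every integer $q\ge1$ and every $\delta>0$ there are $t$ and $\zeta>0$, independent of $L$, with the following property. If $G(Y)\in[0,1]$ satisfies $\mathbb EG\le1/2$ and $\max_r\mathrm{Inf}_r^{\le t}(G)\le\zeta$, then*
$$\mathbb E\big[(\mathbb E[G\mid X])^q\big]\le\mathbb E\big[\Phi(Z/\sqrt\nu)^q\big]+\delta.$$

*Proof.* Let $\delta'=\delta/(8q+1)$ and $T=\mathbb E[\,\cdot\mid X]$. The functions $TG^{=I}$ are orthogonal, and $\|TG^{=I}\|_2\le\rho^{|I|}\|G^{=I}\|_2$.

Choose $\gamma\in(0,1)$ with $\gamma\le(1-\rho)\delta'$, and $t$ with $(1-\gamma)^t\le\delta'$. The smoothed function $G'=\sum_I(1-\gamma)^{|I|}G^{=I}$ takes values in $[0,1]$. Let $F$ be its part of degree at most $t$. Since $\rho^j(1-(1-\gamma)^j)\le\gamma j\rho^j\le\delta'$, we have
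$$\|G'-F\|_2\le\delta',\qquad\|TG-TF\|_2\le2\delta'.$$

Take a singular value decomposition of $T$ in one coordinate. It gives an orthonormal basis $1,\psi_1,\psi_2,\dots$ for functions of $Y_r$ with $T\psi_j=\rho_j\chi_j$ and $0\le\rho_j\le\rho$. The $\chi_j$ with $\rho_j>0$ are orthonormal and have mean zero. In these bases $\widetilde{TF}=U\tilde F$, where $U$ applies correlation $\rho_j$ to the Gaussian coordinate $(r,j)$. We can write $U=U_\rho U'$, where $U'$ applies the correlations $\rho_j/\rho$.

Both $F$ and $TF$ have influences at most $\zeta$. Let $\mathrm{clip}$ denote projection onto $[0,1]$, and let $h=\mathrm{clip}(\tilde F)$. Take $\zeta$ small enough that the invariance principle has error at most $\delta'$ in the next two uses.

First apply it to $F$ with $\Psi(y)=|y-\mathrm{clip}(y)|$. This gives $\mathbb E|\tilde F-h|\le2\delta'$, and hence $\mathbb Eh\le1/2+2\delta'$. Then apply it to $TF$ with the $q$-Lipschitz function $\Psi(y)=\mathrm{clip}(y)^q$. This gives
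$$\mathbb E(TG)^q\le\mathbb E\Psi(U\tilde F)+(2q+1)\delta'\le\mathbb E(Uh)^q+(4q+1)\delta'.$$
The function $h'=U'h/(1+4\delta')$ takes values in $[0,1]$ and has mean at most $1/2$. Also $|Uh-U_\rho h'|\le4\delta'$. Hence $\mathbb E(TG)^q\le\mathbb E(U_\rho h')^q+\delta$.

Let $h_0=\mathbf 1\{z_1\ge0\}$, so that $U_\rho h_0=\Phi(z_1/\sqrt\nu)$. For $y_0\ge0$, Borell's inequality with $f=\mathbf 1\{U_\rho h'>y_0\}$ gives
$$\mathbb E(U_\rho h'-y_0)_+\le\mathbb E(U_\rho h_0-y_0)_+.$$
On $[0,1]$, the function $y^q$ is a nonnegative mixture of the functions $(y-y_0)_+$. So $\mathbb E(U_\rho h')^q\le\mathbb E(U_\rho h_0)^q$. ∎

**The reduction.** Take a $d$-to-1 game and let $A=\mathbb Z_K$. One agent is the leader and the other $q=n-1$ are followers. A *balanced size* is a fair random choice between $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$.

In step 1, the environment draws $v$ from its marginal under the edge distribution, and a uniform $\xi\in\mathbb Z_K^L$. The leader observes $(v,\xi)$ and plays $a\in\mathbb Z_K$. Put $X_r=\xi_r+a$ for all $r\in[L]$.

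In step 2, the environment does the following independently for each follower.

1. It draws an edge $e=(v,w)$ conditionally on $v$.
2. Independently for each $r$, it draws a uniform set $Y_r\subseteq\mathbb Z_K$ of size $M_r$ that contains $X_r$. Here $M_r$ is a balanced size if $d=1$, and $M_r=m$ if $d\ge2$.
3. If $d=1$, it sets $S_{\phi_e(r)}=Y_r$. If $d\ge2$, then independently for each $l\in[L']$ it draws a balanced size, and a uniform set $S_l$ of that size containing $\bigcup_{r:\phi_e(r)=l}Y_r$. This is possible because $dm\le\lfloor K/2\rfloor$.
4. It draws a fair bit $b$. The follower observes $(w,S)$ if $b=1$ and $(w,\bar S)$ if $b=0$, where $\bar S$ complements every $S_l$.

The return is 1 if every follower plays its own bit $b$, and 0 otherwise. Followers in step 1 and the leader in step 2 observe nothing new, and their actions have no effect. The policies defined below play 0 there.

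The behavior policy $\mu$ lets the leader play uniformly and lets each follower play its bit, which is part of the state. Every episode of $\mu$ has return 1. Since $n,K,L,L'$ are constants, the model and $\mu$ can be written down in polynomial time, with full local histories as information states.

**Completeness.** Suppose a labeling violates a random edge with probability $\varepsilon_0$. For $k\in\mathbb Z_K$, define source $k$ as follows.

- The leader plays $a=k-\xi_{\mathrm{lab}(v)}$, so that $X_{\mathrm{lab}(v)}=k$.
- A follower who sees $(w,S')$ plays $\mathbf 1\{k\in S'_{\mathrm{lab}(w)}\}$.

On a satisfied edge, $k\in Y_{\mathrm{lab}(v)}\subseteq S_{\mathrm{lab}(w)}$, so the follower plays $b$. For uniform $k$, the leader's action is uniform and independent of $(v,\xi)$. We can therefore couple the even mixture with $\mu$ so that the episodes coincide unless some follower draws a violated edge. Thus $\mu$ is $n\varepsilon_0$-close to the mixture, and equal to it in law if $\varepsilon_0=0$.

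**The correlation.** Let $X_r$ be uniform. Given $Y_r$, it is uniform on $Y_r$. For any mean-zero function $\chi$, the variance formula for sampling without replacement gives
$$\mathbb E\big[(\mathbb E[\chi(X_r)\mid Y_r])^2\big]=\rho^2\,\mathbb E\chi^2,\qquad\rho^2=\mathbb E\Big[\frac{K-M_r}{M_r(K-1)}\Big].$$
So $\rho$ is the maximal correlation. For $d=1$, $\rho^2$ equals $1/(K-1)$ when $K$ is even, and $(K^2+1)/((K-1)^2(K+1))$ when $K$ is odd. For $d\ge2$ it equals $(K-m)/(m(K-1))$. In every case $\rho^{-2}-1=\nu_{K,d}$.

Take $t$ and $\zeta$ from Lemma 1 with $\delta=\Gamma$. Choose $\varepsilon>0$ with $4t\varepsilon/\zeta^2\le\Gamma$, and also with $n\varepsilon\le\eta$ if $\eta>0$. The hardness hypothesis then fixes $L$ and $L'$.

**Soundness.** Suppose the game has value at most $\varepsilon$. We show that every decentralized policy has return at most $3K\Gamma$. By fixing its randomness, we may assume the policy is deterministic.

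Let $F^i_v(X)$ be the probability that follower $i$ is correct given $v$ and $X$. The followers are conditionally independent. Bound the leader's choice by the sum over its $K$ actions, and then use the AM–GM inequality:
$$J\le K\,\mathbb E\prod_iF^i_v(X)\le K\max_i\mathbb E\big[F^i_v(X)^q\big].\tag{5}$$
Here and below, $X$ is uniform and independent of $v$.

Fix the maximizing follower, with answer table $\sigma$, and drop the index $i$. Define
$$f_w(S)=\tfrac12\mathbf 1\{\sigma(w,S)=1\}+\tfrac12\mathbf 1\{\sigma(w,\bar S)=0\},$$
$$(T_ef)(Y)=\mathbb E[f(S)\mid Y,e],\qquad G_v=\mathbb E_{e\mid v}\,T_ef_w.$$
Then $F_v=\mathbb E[G_v(Y)\mid X]$.

Given $e$, the sets $S_l$ are independent, and by symmetry each is a uniform set of balanced size. This law does not depend on $e$ and is invariant under complementation. Hence $\mathbb Ef_w\le1/2$ and $\mathbb EG_v\le1/2$.

The function $T_ef_w^{=I}$ depends only on the blocks $\phi_e^{-1}(l)$ with $l\in I$, and it averages to zero over each of them. So each of its nonzero orthogonal components is indexed by a set $I'$ with $\phi_e(I')=I$. In particular $|I|\le|I'|$, and different sets $I$ contribute different components. Since $T_e$ is an $L^2$ contraction, $\mathrm{Inf}_r^{\le t}(T_ef_w)\le\mathrm{Inf}^{\le t}_{\phi_e(r)}(f_w)$. By convexity,
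$$\mathrm{Inf}_r^{\le t}(G_v)\le\mathbb E_{e\mid v}\,\mathrm{Inf}^{\le t}_{\phi_e(r)}(f_w).\tag{6}$$

Call $v$ *bad* if the left side exceeds $\zeta$ for some $r$, and label it with such an $r$. Label each $w$ uniformly from the list $\{l:\mathrm{Inf}_l^{\le t}(f_w)\ge\zeta/2\}$, which has at most $2t/\zeta$ elements. Label all remaining vertices arbitrarily.

By (6), for a bad $v$ the list of $w$ contains $\phi_e(r)$ with probability at least $\zeta/2$ over $e$. The expected value of this labeling is therefore at least $\Pr[v\text{ bad}]\,\zeta^2/(4t)$. It follows that $\Pr[v\text{ bad}]\le4t\varepsilon/\zeta^2\le\Gamma$. For every other $v$, Lemma 1 gives $\mathbb E F_v^q\le2\Gamma$. By (5), $J\le3K\Gamma$.

**Conclusion.** Run a supposed learner on the constructed instance, stopping it at its time bound. Compute the return of its output exactly, and accept if the return exceeds $3K\Gamma$. This accepts games of high value with probability at least $1/2$ and never accepts games of low value. So $\mathrm{NP}=\mathrm{RP}$.

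Finally, for large $q$ choose $s>0$ with $\bar\Phi(s)=\nu\ln q/q$. By (1), $e^{-s^2/2}=q^{-1+o(1)}$. Splitting according to whether $Z\le s\sqrt\nu$ gives
$$\Gamma\le(1-\bar\Phi(s))^q+\bar\Phi(s\sqrt\nu)\le q^{-\nu}+e^{-\nu s^2/2}=q^{-\nu+o(1)}.\qquad∎$$

**Remark 1.** Let $\kappa>2$ be rational and $d=1$. Make all $n$ agents followers. Let the environment draw independent bits $X_r$ with mean $1/\kappa$, and replace each set $Y_r$ by an unbiased bit with $Y_r\ge X_r$. Complementation now means flipping every bit.

Here $\rho^2=1/(\kappa-1)$, so the same soundness proof gives the bound $n^{-(\kappa-2)+o(1)}$. For completeness, let each agent play bit $\mathrm{lab}(w)$ of its observation. If all sampled edges are satisfied, this policy agrees with the log whenever every agent has $Y_{\mathrm{lab}(v)}=1$. That event has probability exceeding $1/\kappa$ by a positive amount depending only on $n$ and $\kappa$. So for small $\varepsilon$ the hypothesis of Theorem 2 holds, and its exponent is optimal under $\mathsf H_1$ and $\mathrm{NP}\ne\mathrm{RP}$.

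### B.3 Proof of Theorem 2

**Lemma 2.** *Take any feasible point of (3) and any $\omega\in(0,1/2)$. Put $s=\sqrt{2\ln D}$ and $\nu=1/\omega-2$. If $\|z_j\|^2\ge\omega$, then the policy (4) satisfies*
$$\Pr[\sigma\models\tau_j]\ge\tfrac12\bar\Phi(s\sqrt\nu).$$

*Proof.* Let $\omega_j=\|z_j\|^2$. Add a new orthogonal unit direction $e_0$, and extend $g$ by an independent Gaussian coordinate. This does not change $\sigma$. Put
$$z=(\omega/\omega_j)z_j+\sqrt{\omega-\omega^2/\omega_j}\;e_0,\qquad z'=u_0-z.$$
Then $z$ satisfies (C2) and (C3), with $\|z\|^2=\omega$. Also $z\perp z'$ and $\|z'\|^2=1-\omega$.

The variable $t=\langle g,z\rangle/\sqrt{\omega(1-\omega)}$ is standard normal. Let $W=g+\lambda u_0$, and set
$$m_1=\langle W,z\rangle=\lambda\omega+t\sqrt{\omega(1-\omega)},\qquad m_2=\langle W,z'\rangle=\lambda-m_1.$$
Then
$$m_1^2-m_2^2=2\lambda t\sqrt{\omega(1-\omega)}-\lambda^2(1-2\omega).$$
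Since $\lambda=s\sqrt{(1-\omega)/(1-2\omega)}$, the right side equals $s^2(1-\omega)$ at $t=s\sqrt\nu$. Condition on any value $t>s\sqrt\nu$. Then
$$m_1>\sqrt{m_2^2+s^2(1-\omega)}.$$

Let $(x,a)$ be logged in $\tau_j$, let $b\ne a$, and put $\Delta=u_{x,a}-u_{x,b}$. By (C1)–(C3), $\|\Delta\|\le1$ and $\langle\Delta,z\rangle=\omega$. Hence
$$\Delta=z+yz'+\Delta^\perp,\qquad\Delta^\perp\perp z,z',\qquad\|\Delta^\perp\|^2\le(1-\omega)(1-y^2)$$
for some $y\in[-1,1]$. By the Cauchy–Schwarz inequality,
$$-ym_2+s\|\Delta^\perp\|\le-ym_2+s\sqrt{1-\omega}\sqrt{1-y^2}\le\sqrt{m_2^2+s^2(1-\omega)}<m_1.$$
Therefore
$$\langle W,\Delta\rangle=m_1+ym_2+\langle g,\Delta^\perp\rangle>s\|\Delta^\perp\|+\langle g,\Delta^\perp\rangle.$$
The last term is a centered Gaussian with variance $\|\Delta^\perp\|^2$, independent of $t$. So $b$ ties or beats $a$ with conditional probability at most $\bar\Phi(s)\le1/(2D)$. There are fewer than $D$ such comparisons, so $\sigma\models\tau_j$ with conditional probability at least $1/2$. ∎

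We also use the following consequence of Bernstein's inequality and a union bound. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of an episode, and let $0<\varepsilon\le1$ and $\gamma>0$. If $N\ge3\varepsilon^{-2}\gamma^{-1}\ln(4|\mathcal F|/\delta)$, then with probability at least $1-\delta/2$,
$$\Big|\frac1N\sum_jf(\tau_j)-\mathbb E_\mu f\Big|\le\varepsilon\max(\mathbb E_\mu f,\gamma)\quad\text{for all }f\in\mathcal F.\tag{7}$$

*Proof of Theorem 2.* Write $\ell=\ln D\ge1$ and $J=J(\mu)$. Let $\hat J$ and $\hat J_{\rm s}$ be the empirical versions of $J$ and $J_{\rm s}$. Apply (7) to $R$ and to all the functions $R\,\mathbf 1\{\sigma\models\tau\}$, with $\varepsilon=1/(8\kappa\ell)$ and $\gamma=\beta J$. The assumed sample size suffices.

Give episode $j$ the weight $R(\tau_j)/(N\hat J)$. The maximizer of $J_{\rm s}$ gives a feasible point of (3). So at the optimum, the weighted mean of $\|z_j\|^2$ is at least
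$$\frac{1-\varepsilon}{(1+\varepsilon)\kappa}\ge\frac1\kappa-\frac1{4\kappa^2\ell}.$$
The algorithm uses
$$\omega=\frac1{\kappa+1/\ell}\le\frac1\kappa-\frac1{2\kappa^2\ell}.$$
By (C2), $\|z_j\|\le1$. Hence the episodes with $\|z_j\|^2\ge\omega$ have total weight at least $1/(4\kappa^2\ell)$.

For this $\omega$ we have $s^2\nu/2=(\kappa-2)\ell+1\le\kappa\ell$. By Lemma 2 and (1), each of these episodes is reproduced with probability at least $D^{-(\kappa-2)}/(30\sqrt{\kappa\ell})$. So one rounding has
$$\mathbb E\,\hat J_{\rm s}(\sigma)\ge4\beta\hat J.$$
Since $\hat J_{\rm s}(\sigma)\le\hat J$, it reaches $2\beta\hat J$ with probability at least $2\beta$. The best of the draws does so with probability at least $1-\delta/2$.

By (7), a policy with $J_{\rm s}(\sigma)<\beta J$ has
$$\hat J_{\rm s}(\sigma)<(1+\varepsilon)\beta J<2\beta(1-\varepsilon)J\le2\beta\hat J.$$
So $J_{\rm s}(\hat\sigma)\ge\beta J$, and (2) gives the claimed return. The program has $1+|\mathcal X||A|+N$ vectors and there are at most $N$ roundings, which gives the running time. ∎

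### B.4 Proof of Theorem 3

Note that $C\ge1$ and $J(\mu)\ge J(\pi)/C\ge J_0$, so $\kappa\ge1$. Write $\hat P=P^{\hat\mu}$, and let $\varepsilon_\mu$ be its total variation distance from $P^\mu$. Define
$$B=8\ln(8/J_0)+2,\qquad b_0=\frac{\bar\Phi(\sqrt{288\kappa\ln D})}{16\kappa},\qquad\gamma=\frac{b_0J_0}5.$$
By (1), $b_0\ge D^{-O(\kappa)}$. For $c$ large enough we therefore have $\varepsilon_\mu\le\gamma/2\le J_0/8$.

**Binary decisions and costs.** Order $A$. An agent can choose its action by accepting or rejecting the actions in order, which takes at most $|A|-1$ binary decisions. A decentralized policy is then a vector $\theta$ of acceptance probabilities, indexed by decision points $y\in\mathcal X\times[|A|-1]$. We identify a probability with the corresponding law on $\{0,1\}$.

An episode contains at most $D$ decisions $e$, ordered by step, agent and action. Decision $e$ has a point $y_e$, an outcome $o_e$, and a conditional law $p_e$ under $\hat\mu$. The environment factors cancel, so
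$$\hat P(\tau)/P^\theta(\tau)=\prod_ep_e(o_e)/\theta_{y_e}(o_e).$$

Let $h^2(\vartheta,p)=\sum_o(\sqrt{\vartheta(o)}-\sqrt{p(o)})^2$ and $\ln_+=\max(\ln,0)$. On the grid $\mathcal G=\{(i-\frac12)/D:i\in[D]\}$, define
$$c_e(\vartheta)=h^2(\vartheta,p_e)+\ln_+\frac{p_e(o_e)}{8\,\vartheta(o_e)}.\tag{8}$$
This cost is nonnegative, nonincreasing to the left of $p_e$, and nondecreasing to its right. For a grid policy $\theta$, let
$$J_{B}(\theta)=\mathbb E_\mu\Big[R\,\mathbf 1\Big\{\sum_ec_e(\theta_{y_e})\le B\Big\}\Big],$$
and define $J_{3B}$ in the same way with budget $3B$.

**Step 1: some grid policy has $J_B\ge J_0/2$.** Put
$$c'_e=h^2(\pi_{y_e},p_e)+\ln_+\frac{p_e(o_e)}{4\pi_{y_e}(o_e)}.$$
Consider one decision and abbreviate the two laws as $\pi$ and $p$. For an outcome with $p>4\pi>0$,
$$\sqrt{p\pi}\,\Big(\big(\tfrac p{4\pi}\big)^{1/4}-1\Big)\le\tfrac12\sqrt{p\pi}\,\Big(\sqrt{\tfrac p{4\pi}}-1\Big)\le\tfrac14(\sqrt p-\sqrt\pi)^2.$$
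Since $\sum_o\sqrt{p\pi}=1-h^2/2$, it follows that
$$\mathbb E_{o\sim\pi}\big[\sqrt{p/\pi}\;e^{c'_e/4}\big]\le e^{h^2/4}(1-h^2/4)\le1.$$
Iterating over the decisions gives $\mathbb E_\pi\big[(\hat P/P^\pi)^{1/2}\exp(\tfrac14\sum_ec'_e)\big]\le1$.

Let $E_0=\{\tau:P^\pi(\tau)>2C\hat P(\tau)\}$. By coverage,
$$P^\pi(E_0)\le C\hat P(E_0)+C\varepsilon_\mu\le\tfrac12P^\pi(E_0)+C\varepsilon_\mu,$$
so $P^\pi(E_0)\le2C\varepsilon_\mu$. Markov's inequality outside $E_0$ now yields
$$P^\pi\Big(\sum_ec'_e>4\ln(8/J_0)\Big)\le2C\varepsilon_\mu+\sqrt{2C}\,J_0/8\le CJ_0/2.$$

Round each $\pi_y$ to a nearest grid point $\theta^*_y$. Then $h^2(\theta^*_y,\pi_y)\le1/D$, and $\theta^*_y(o)\ge\pi_y(o)/2$ for both outcomes. So $\sum_ec_e(\theta^*_{y_e})\le2\sum_ec'_e+2$. Using coverage again,
$$J_B(\theta^*)\ge\big(J(\pi)-CJ_0/2\big)/C\ge J_0/2.$$

**Step 2: the output has $J_{3B}\ge\gamma$.** Use program (3) with vectors $u_{y,\vartheta}$ for $\vartheta\in\mathcal G$. Replace (C3), for each episode $j$ and its decisions $e$, by
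$$\langle z_j,u_{y_e,\vartheta}\rangle\ge0,\qquad\sum_e\sum_\vartheta c_e(\vartheta)\,\langle z_j,u_{y_e,\vartheta}\rangle\le B\|z_j\|^2.\tag{9}$$
Every grid policy is feasible, with $z_j=u_0$ on the episodes where it meets the budget $B$, and $z_j=0$ elsewhere.

Apply (7) with $\varepsilon=1/3$ to $R$ and to the integrands of $J_B(\theta)$ and $J_{3B}(\theta)$ for all grid policies. There are at most $D^{|\mathcal X||A|}$ such policies, so the sample size suffices for large $c$. Weight the episodes as in B.3. By Step 1, the weighted mean of $\|z_j\|^2$ at the optimum is at least
$$\frac{J_0/3}{4J(\mu)/3}\ge\frac1{4\kappa}.$$
So the episodes with $\|z_j\|^2\ge1/(8\kappa)$ have total weight at least $1/(8\kappa)$.

Let $\Delta_{y,\vartheta}=\sum_{\vartheta'\le\vartheta}u_{y,\vartheta'}-\sum_{\vartheta'>\vartheta}u_{y,\vartheta'}$, which is a unit vector by (C1). Draw a standard Gaussian $g$ in the whole space and set
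$$\theta_y=\min\{\vartheta\in\mathcal G:\langle g,\Delta_{y,\vartheta}\rangle>0\},\tag{10}$$
taking the largest grid point if this set is empty.

Fix an episode with $\|z_j\|^2\ge1/(8\kappa)$. For each of its decisions, $q_e(\vartheta)=\langle z_j,u_{y_e,\vartheta}\rangle/\|z_j\|^2$ is a probability distribution on $\mathcal G$. Let $F_e$ be its distribution function, and let $t=\langle g,z_j\rangle/\|z_j\|$. Given $t$, the variable $\langle g,\Delta_{y_e,\vartheta}\rangle$ is Gaussian with mean $t\|z_j\|(2F_e(\vartheta)-1)$ and variance at most 1.

Suppose $t>\sqrt{288\kappa\ln D}$. Whenever $F_e(\vartheta)\notin(1/3,2/3)$, this mean exceeds $2\sqrt{\ln D}$ in absolute value. There are at most $D^2$ pairs $(e,\vartheta)$. By (1), with conditional probability at least $1/2$, all such variables have the sign of their mean.

On that event, $q_e$ gives mass at least $1/3$ to each of $\{\vartheta\le\theta_{y_e}\}$ and $\{\vartheta\ge\theta_{y_e}\}$. On one of these two sets, $c_e\ge c_e(\theta_{y_e})$ throughout. Hence $c_e(\theta_{y_e})\le3\,\mathbb E_{q_e}c_e$, and by (9) the total cost is at most $3B$.

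One rounding therefore has expected empirical $J_{3B}$ at least $b_0\hat J$. As in B.3, with probability at least $1-\delta/2$ the best draw reaches $b_0\hat J/2\ge b_0J_0/3>4\gamma/3$. By (7), the output has $J_{3B}\ge\gamma$.

**Step 3: from $J_{3B}$ to the return.** Fix any grid policy $\theta$ with $J_{3B}(\theta)\ge\gamma$, and let $E$ be the event that its cost is at most $3B$. Then $\mathbb E_{\hat P}[R\,\mathbf 1_E]\ge\gamma/2$.

For one decision, with laws $p$ and $\vartheta$,
$$\mathbb E_{o\sim p}\min(p/\vartheta,8)=1+\sum_o\big(p\min(p/\vartheta,8)-2p+\vartheta\big)\le1+15h^2(\vartheta,p).$$
To see this, note that the summand is $(p-\vartheta)^2/\vartheta$ if $p\le8\vartheta$, and $6p+\vartheta$ otherwise. In both cases it is at most $(1+\sqrt8)^2(\sqrt p-\sqrt\vartheta)^2$, and $(1+\sqrt8)^2<15$. Consequently
$$M=\prod_e\min\Big(\frac{p_e(o_e)}{\theta_{y_e}(o_e)},\,8\Big)\,e^{-15h^2(\theta_{y_e},p_e)}$$
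has $\mathbb E_{\hat P}M\le1$, and so $\hat P(M>4/\gamma)\le\gamma/4$.

On $E$, definition (8) gives $\hat P(\tau)/P^\theta(\tau)\le Me^{45B}$. Restricting to $E\cap\{M\le4/\gamma\}$, we obtain
$$J(\theta)\ge\frac\gamma4\,e^{-45B}\;\mathbb E_{\hat P}\big[R\,\mathbf 1_E\,\mathbf 1\{M\le4/\gamma\}\big]\ge\Big(\frac\gamma4\Big)^2e^{-45B}.$$
This is $J_0^{O(1)}D^{-O(\kappa)}$, which is at least $\beta_0^{\,c}$ for a large enough absolute constant $c$. The program has polynomial size and there are at most $N$ roundings, which gives the running time. ∎
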